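# Variable Shift Fingerprints: Testing Equivalence of Small-Width Diagrams without Unfolding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Variable Shift SDD (VS-SDD) stores one copy of subfunctions that differ by a shift of variables. When its vtree is stored as a DAG, it can describe a function of exponentially many variables. We study equivalence of two such diagrams that share a variable order but not a vtree. Entailment is coNP-hard in this setting, even at width one. Nevertheless, we show that equivalence of small-width functions can be tested by assigning one random matrix to *false* and another to *true*. The test has one-sided error. For arbitrary deterministic shift-sharing circuits, it runs in time polynomial in their size and in the OBDD width of the functions. For VS-SDDs of size s and width w on their own vtrees, it runs in time (sw)^{O(w)}. The main theorem behind the test is that a nonzero homogeneous noncommutative polynomial in two variables, of degree D and branching program width w, is not an identity for matrices of dimension poly(w, log D).

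## 1 Introduction

Decision diagrams are small because equal subfunctions are stored once. Nakamura, Denzumi and Nishino [17] introduced the VS-SDD, which also shares subfunctions that become equal after their variables are shifted. They showed that its size can be logarithmic in the number of variables. They also showed that Apply and equivalence testing are polynomial in this compressed size, provided that both operands follow one vtree.

The vtree determines which repetitions can be shared, so independent compilations of one function need not agree on it. For example, consider a transition system unrolled for 6^n steps. One compiler doubles the horizon n times and then triples it n times, while another triples first. Both outputs are small, but their blocks do not line up. Unfolding them takes exponential time.

In this paper we compare such diagrams without aligning them. The key idea is to use a fingerprint that a shift does not change. We read a model as a word in two letters, replace the letters by matrices X₀ and X₁, and sum the products over all models. Each shared node is evaluated once. The difficulty is to prove that small matrices suffice. For D variables the classical bound on their dimension is ⌊D/2⌋ + 1, which is no better than unfolding.

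We prove the following.

- Dimension O((w log D)^{12}) distinguishes any two functions of *ordered width* at most w, a parameter bounded by the OBDD width. Equivalence of deterministic shift-sharing circuits of size s for such functions is therefore decidable in randomized time poly(s, w). The circuits need not follow any vtree.
- Dimension c²(2wh)^{O(w)} detects any nonzero linear combination of c functions, each of width at most w on its own vtree of height at most h. Hence equivalence of bounded-width VS-SDDs across vtrees is decidable in randomized polytime.
- Entailment is coNP-hard at width one, so the usual route to equivalence through Apply is unavailable.

All results assume a common left-to-right variable order. We do not obtain a polytime test for VS-SDDs whose widths are unrestricted in both senses.

Sect. 2 discusses earlier work, and Sect. 3 fixes notation. Sect. 4 defines the fingerprint and states the two main theorems. Sect. 5 develops the tools, and Sects. 6 and 7 prove the theorems. Sect. 8 treats queries, and Sect. 9 concludes.

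## 2 Related Works

Blum, Chandra and Wegman [5] fingerprint a free BDD by giving each variable its own random value. Such a fingerprint changes under a shift. Berkholz and Micun [3], and de Colnet and Szeider [9], test structured circuits for equivalence across vtrees in polytime. Applied to a VS-SDD, their algorithms need the unfolded circuit. For functions with a single model, our question is equality of grammar-compressed strings, which Plandowski [19] solved in deterministic polytime.

Algebraically, our question is identity testing for noncommutative circuits of exponential degree. Bogdanov and Wee [6] introduced evaluation on random matrices, with a dimension linear in the degree by the Amitsur–Levitzki theorem [1]. They also asked how large a branching program for a matrix identity must be. Arvind et al. [2] obtained dimension logarithmic in the number of monomials, which can be doubly exponential here. They also gave a white-box test for +-regular circuits, and Bharadwaj and Raja [4] gave a black-box test for such circuits of small depth. Lagarde, Limaye and Srinivasan [15] handle sums of a few circuits with different parse trees, in time that depends polynomially on the degree. Our bounds depend only on the polynomial, and not on the circuit that computes it.

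Several ingredients have known sources.

- The generic rank of a matrix of polynomials at k × k matrices is a multiple of k. This follows from Amitsur's generic division algebra and is central to [10, 14]. We need a version on subvarieties.
- The operations of Sect. 5.3 are modeled on Cohn's weak algorithm [8]. One step uses the lemma on locally linearly dependent operators [7].
- Sect. 7 removes summands by their linear dependencies, as Gurjar et al. [12] do. It selects positions by block triangular matrices, as in [2].

## 3 Preliminaries

Let A = ℂ⟨x₀, x₁⟩ be the algebra of polynomials in two noncommuting letters, and let A_d be its homogeneous part of degree d. For d ≥ 1, every p ∈ A_d is uniquely x₀∂₀p + x₁∂₁p. For a word λ, the operator ∂_λ removes the prefix λ in the same way. Logarithms are binary.

Let Rep_k be the space of pairs of complex k × k matrices. We call p an *identity at size k* if it vanishes on Rep_k. It is then an identity at all smaller sizes. No nonzero polynomial is an identity at every size.

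We regard p ∈ A_D as a tensor with one factor ℂ² for each position. For a set J of positions, supp_J(p) is the smallest space U of tensors on J such that p ∈ U ⊗ (tensors outside J). For disjoint J and J′,

supp_{J∪J′}(p) ⊆ supp_J(p) ⊗ supp_{J′}(p). (1)

The *ordered width* of p is the largest dimension of supp_J(p) over prefixes J. If it is at most w, then p = G₁⋯G_D, where each G_j is a matrix of linear forms with at most w rows and columns [18].

A *vtree* is an ordered full binary tree whose leaves are the positions 1, …, D from left to right. The *width of p on a vtree* is the largest dimension of supp_J(p) over the leaf sets J of its nodes.

We use two published results.

**Bézout's theorem** [11]. If a cone is defined by forms of degree at most δ, then a component of codimension c has degree at most δ^c. If an irreducible cone Z meets a linear subspace in the expected dimension, and this dimension is positive, then deg Z is a positive integer combination of the degrees of the components of the intersection.

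**Primes in short intervals** [13]. The number of primes in [x, x + x^{2/3}] is asymptotic to x^{2/3}/ln x.

We also use that intersecting a closed cone with a linear subspace does not increase its codimension, measured in that subspace. This holds because every component contains the origin.

## 4 Shift Circuits and Their Fingerprints

### 4.1 Definition of the fingerprint

Consider the two functions whose only models are 01 and 10. Their fingerprints will be X₀X₁ and X₁X₀. Scalars do not separate them, but 2 × 2 matrices do. In general, the *model polynomial* of a function f of D variables is

p_f = Σ_{f(b₁,…,b_D) = true} x_{b₁}⋯x_{b_D},

and its *fingerprint* at X ∈ Rep_k is p_f(X). The widths of f are those of p_f. The ordered width is at most the number of subfunctions obtained by fixing a prefix, and so at most the width of the complete OBDD.

**Definition 1.** Each gate of a *shift circuit* represents a set of binary words of one length. There are three kinds of gate.

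- *(leaf)* A subset of {0, 1}.
- *(product)* The concatenation of two earlier gates.
- *(sum)* The union of two disjoint earlier gates of equal length.

A product is a conjunction whose second operand is shifted past the first. A circuit of size s has at most 2^s variables, and its fingerprint takes O(s) matrix operations.

We store a VS-SDD together with the DAG of distinct subtrees of its vtree, and count both in its size. It converts to a shift circuit of polynomial size. A decomposition is a disjoint union of products of primes and subs, and skipped subtrees are filled with gates for *true*. If a normalized VS-SDD has at most w structures per subtree, counting constants and literals, then its function has width at most w on that vtree.

### 4.2 Small matrices suffice

Below, C denotes an absolute constant and D ≥ 2.

**Theorem 2.** A nonzero p ∈ A_D of ordered width at most w is not an identity at any size K ≥ C(w log D)^{12}.

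**Theorem 3.** Let p = p₁ + ⋯ + p_c ∈ A_D be nonzero, where each p_i has width at most w on some vtree of height at most h. The vtrees may differ. Then p is not an identity at any size K ≥ c²(2wh)^{Cw}.

Theorem 3 covers functions that Theorem 2 does not handle efficiently. Let

L₀ = {0}, L_{j+1} = 0L_j0L_j0 ∪ 1L_j1L_j1.

Then L_j has width at most 2 on a vtree of height 4j. Its ordered width is at least 2^j, because the prefixes of length j have disjoint nonempty sets of continuations.

## 5 Degenerate Systems

We first describe the idea. If p is an identity at size k, then its derivatives are identities at size k − 1. Removing every letter this way costs D in the size. By contrast, a left factor that is a generically invertible matrix can be cancelled at no cost, however large its degree. We will alternate a few derivatives with long cancellations.

Proving that the cancelled matrices are invertible forces us to consider kernels on subvarieties of Rep_k. There, each cancellation loses a little kernel dimension, and these losses would multiply in a recursion. The main point of this section is that they can be rounded away.

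### 5.1 Rank

A *row* of degree d is a row vector in (A_d)^m. A *system* P is a set of rows with the same number m of columns and with degrees at most D. For X ∈ Rep_k, let

ker P(X) = {v ∈ (ℂ^k)^m : e(X)v = 0 for all e ∈ P},

and let rank P(X) = mk − dim ker P(X). The locus where dim ker P(X) is at least a given number is a closed cone, invariant under conjugation. It is defined by minors of degree at most mkD.

**Lemma 4.** Let Z ⊆ Rep_k be an irreducible closed cone of positive dimension, invariant under conjugation. Let ν be the generic value of dim ker P(X) on Z. Then k divides ν · deg Z.

*Proof.* Let 𝒦 be the kernel of P(X) over the coordinate ring of Z. It is a finitely generated graded module of rank ν. The group GL_k acts on it by (gv)(X) = g·v(g⁻¹Xg), and a scalar matrix acts by that scalar.

There are g, g′ ∈ GL_k with gg′ = ωg′g, where ω is a primitive k-th root of unity. Taking determinants on a graded piece 𝒦_n gives ω^{dim 𝒦_n} = 1. So k divides every dim 𝒦_n. For large n, the difference of order dim Z − 1 of this sequence equals ν · deg Z. ∎

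Taking Z = Rep_k shows that the generic rank of P is a multiple of k. Define

ρ(P) = max_{k, X ∈ Rep_k} rank P(X)/k.

This is an integer. By taking direct sums, the maximum is attained generically at all multiples of some size. Finitely many systems can therefore be compared at one generic point. It follows that ρ is a matroid rank function on rows, and likewise on the columns of a fixed system.

We write cl(P) for the closure in this matroid. It contains the linear combinations and left multiples of rows of P. Moreover, e ∈ cl(P) implies eB ∈ cl(PB) for any matrix B with entries of one degree.

A system is *full* if ρ(P) = m. Every system has a full square submatrix of order ρ(P).

A *greedy basis* of a system R is a basis obtained by scanning its rows in increasing degree.

**Lemma 5.** Let e be a nonzero combination of the members of degree d ≥ 1 of a greedy basis of R. Then ∂₀e or ∂₁e lies outside the closure of the rows of R of degree less than d.

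*Proof.* Otherwise e = x₀∂₀e + x₁∂₁e lies in that closure. But the basis members of degree d are independent over it. ∎

### 5.2 Rounding

From now on, systems have at most w columns. Fix a number of stages I ≥ w, and take

K ≥ max{K₀, (wI)⁴, (2 log D)⁸}, L = ⌈K^{2/3}⌉. (2)

Here K₀ is a sufficiently large absolute constant. In particular wI ≤ L, 4wLI ≤ K/2, and 5w²L < K/2.

**Lemma 6 (rounding).** Let K/2 ≤ k ≤ K, c ≤ wI, and κ ≥ 1. Suppose that

Y = {X ∈ Rep_k : dim ker P(X) > (κ − 1)k + wL}

has codimension at most c. Then for some q ∈ [k − L, k], the locus {X ∈ Rep_q : dim ker P(X) ≥ κq} has codimension at most c.

*Proof.* Embed Rep_j in Rep_k by S ↦ 0 ⊕ S, and put Y_j = Y ∩ Rep_j for k − L ≤ j ≤ k. The zero block contributes at most wL to the kernel. Hence

dim ker P(S) > (κ − 1)j for all S ∈ Y_j. (3)

The codimension of Y_j in Rep_j does not increase as j decreases. So the interval splits into at most c + 1 runs on which it is constant.

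For each run, take its largest index j and a component Z of Y_j of maximum dimension. By Bézout's theorem, deg Z ≤ (wKD)^c. The chosen degrees together have at most (c + 1)c log(wKD) ≤ 2K^{5/8} prime divisors. The interval contains Ω(K^{2/3}/ln K) primes. Thus some prime q in it does not divide the degree of the component Z chosen for its run.

The intersection Z ∩ Rep_q lies in Y_q, and the codimension is constant on the run. So the intersection has the expected dimension. By Bézout's theorem it has a component Z′ whose degree is not divisible by q.

Now Z′ is a component of Y_q, so it is invariant under the connected group GL_q. By Lemma 4, the generic kernel dimension on Z′ is a multiple of q. By (3) it is at least κq. ∎

For 0 ≤ i ≤ I, let ν_i(P) be the largest integer κ with the following property: for some k ∈ [K − 4wLi, K], the locus

{X ∈ Rep_k : dim ker P(X) ≥ κk}

has codimension at most wi. We call P *degenerate at stage i* if ν_i(P) ≥ 1. Degeneracy persists to later stages. If p is an identity at size K, then the one-column system {p} is degenerate at stage 0.

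### 5.3 Two operations

**Lemma 7 (cancellation).** Let R and R′ be systems with R′ ⊆ cl(R), and let B be a matrix with entries of one degree. Let P ⊇ RB be degenerate at stage i < I. Suppose that some full square submatrix M of R, of order ρ(R), is not degenerate at stage i + 1. Then P ∪ R′B is degenerate at stage i + 1.

*Proof.* Choose a size k and an irreducible Z ⊆ Rep_k that witness the degeneracy of P. At a generic X ∈ Z we have dim ker M(X) ≤ wL, since otherwise Lemma 6 makes M degenerate at stage i + 1. Hence

rank R(X) ≥ ρ(R)k − wL, while rank (R ∪ R′)(X) ≤ ρ(R)k.

Adding R′B therefore lowers the kernel dimension of P by at most wL. At least k − wL > wL dimensions remain, and Lemma 6 applies. ∎

**Lemma 8 (peeling).** Let P have m columns and be degenerate at stage i ≤ I − w. Let H ⊆ P consist of m linearly independent rows. Then there is a nonzero combination e of rows of H, all of one positive degree, such that P ∪ {∂₀e, ∂₁e} is degenerate at stage i + w.

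*Proof.* Let e₁, …, e_r be the rows of H of positive degree. We have r ≥ 1, because m independent constant rows have zero kernel.

Put κ = ν_i(P). We show that either ν_{i+1}(P) > κ, or a suitable e exists already at stage i + 1. Since 1 ≤ κ ≤ m, repeating this at most m times proves the lemma.

*Step 1: restrict to triangular matrices.* Let the size k witness ν_i(P) = κ. Put c = wi, g = 3wL and k′ = k − g. Consider the pairs

$$X_b=\begin{pmatrix}0&C_b\\0&S_b\end{pmatrix}\qquad(b=0,1),$$

where S ∈ Rep_{k′} and C_b has g rows. In this linear space there is an irreducible variety V of codimension at most c on which dim ker P(X) ≥ κk.

Write a kernel vector as (v₀, v) according to the blocks. Then v ∈ ker P(S), and

Σ_b C_b (∂_b e_l)(S) v = 0 for l = 1, …, r. (4)

The m − r constant rows of H confine v₀ to a space of dimension rg.

Let N_j be the subspace of ker P(S) cut out by the first j rows of all the equations (4). Let d_j be its generic dimension on V. Then d_g ≥ κk − rg.

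Let V_j be the closure of the projection of V to S and the first j rows of (C₀, C₁). The variety V₀ has codimension at most c. If d₀ > κk′ + wL, Lemma 6 gives ν_{i+1}(P) > κ. So we may assume that

d₀ − d_g ≤ wL + (r − κ)g ≤ wL + (r − 1)g < r(g − c). (5)

*Step 2: find a dependency.* The codimension of V_j is nondecreasing in j and at most c. So for at least g − c indices j, we have V_j = V_{j−1} × ℂ^{2k′}. By (5), one of these indices has d_{j−1} − d_j < r.

Fix a generic point of V_{j−1}. Let Θ_l : N_{j−1} → ℂ^{2k′} stack the maps (∂₀e_l)(S) and (∂₁e_l)(S). For every row vector z, the functionals zΘ₁, …, zΘ_r are linearly dependent.

Choose z so that their span W has maximum dimension. Choose y ≠ 0 such that Θ = Σ y_lΘ_l satisfies zΘ = 0. For any z′ and any ε ≠ 0, the functional z′Θ = (z + εz′)Θ/ε lies in the span at z + εz′. Since dim W is maximal, letting ε tend to 0 gives z′Θ ∈ W. Thus rank Θ < r.

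For y ≠ 0, let F_y be the set of S ∈ Rep_{k′} for which the equations

P(S)v = 0, Σ_l y_l (∂_b e_l)(S) v = 0 (b = 0, 1)

have a solution space of dimension greater than wL. This is a closed condition on (S, [y]) ∈ Rep_{k′} × ℙ^{r−1}. Since d_g − r > wL, a generic point of V₀ lies in some F_y. Hence, for some fixed y, the set F_y has a component F of codimension at most c + r − 1.

*Step 3: make the dependency homogeneous.* Let d be the largest degree of an e_l with y_l ≠ 0. On the support of y, put y(α)_l = α^{d − deg e_l} y_l, and put y(α)_l = 0 elsewhere. By homogeneity, αF ⊆ F_{y(α)} for α ≠ 0.

The closure of {(αS, α) : S ∈ F, α ≠ 0} is irreducible, has dimension dim F + 1, and contains (0, 0). So its fibre over α = 0 has dimension at least dim F. This fibre lies in F_{y(0)}, which therefore has codimension at most w(i + 1).

The row e = Σ y(0)_l e_l is nonzero and has degree d. By Lemma 6, P ∪ {∂₀e, ∂₁e} is degenerate at stage i + 1. In both alternatives the size has decreased by at most g + L = 4wL. ∎

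**Lemma 9.** A full system of rows of degree at most 1 is not degenerate at any stage i ≤ I − w(w + 1).

*Proof.* Otherwise apply Lemma 8 to a greedy basis. By Lemma 5, the added derivatives increase the rank of the constant rows. We could do this w + 1 times, but that rank is at most w. ∎

## 6 Functions of Small Ordered Width

*Proof of Theorem 2.* Consider a product G₁⋯G_b of matrices of linear forms, each with at most w rows and columns. Its *suffix rows* are the rows yG_{j+1}⋯G_b, where y is constant and 0 ≤ j ≤ b. They are closed under derivatives and under linear combinations within one degree.

Let 𝒞_ℓ be the class of systems of suffix rows of such a product with b ≤ 2^ℓ. This class is closed under taking submatrices. Put

τ = (2w + 1)(w + 2), I = (⌈log D⌉ + 1)τ.

We claim that, for ℓ ≤ ⌈log D⌉, no full system in 𝒞_ℓ is degenerate at stage I − (ℓ + 1)τ. The system {p} is full and lies in 𝒞_{⌈log D⌉}. So the claim and (2) give the theorem.

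The case ℓ = 0 is Lemma 9. For ℓ ≥ 1, split the product into two parts of length at most 2^{ℓ−1}, and let B be the product of the right part. A system in 𝒞_ℓ has the form R₁B ∪ R₂, where R₁ and R₂ consist of suffix rows of the left and right parts.

Suppose that this system is full and degenerate. We show how to increase ρ(R₁) + ρ(R₂) within w + 2 stages, keeping the system full and degenerate.

First enlarge each R_t to contain all suffix rows of its part that lie in cl(R_t). The full square submatrices of R_t belong to 𝒞_{ℓ−1}. By induction and Lemma 7, the system is degenerate two stages later.

If some constant a ∈ R₁ has aB ∉ R₂, add aB to R₂. This leaves the system unchanged and increases ρ(R₂).

Otherwise take greedy bases H₁ and H₂ of R₁ and R₂. Let H₁⁺ consist of the members of H₁ of positive degree. The constant members of H₁ contribute only rows of R₂, so H₁⁺B ∪ H₂ is full. Apply Lemma 8 to a basis of this system.

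Rows of H₁⁺B have larger degree than all rows of H₂. So the resulting row is either aB, with a a nonzero homogeneous combination of H₁⁺, or a nonzero homogeneous combination a of H₂. Add ∂₀a and ∂₁a to the corresponding R_t. The system is degenerate w stages later.

By Lemma 5, one of these derivatives was not in R_t. It is a suffix row, so it was not in cl(R_t) either. Thus ρ(R_t) increases.

We can repeat this 2w + 1 times without passing stage I − ℓτ, up to which the induction hypothesis holds. This contradicts ρ(R₁) + ρ(R₂) ≤ 2w. ∎

## 7 Functions of Small Width on Different Vtrees

We begin with one vtree. For a node u, write U_u for the support of the polynomial on the leaves of u.

**Proposition 10.** Let a polynomial have width at most w on a vtree of height at most h. Then, for some k = (2wh)^{O(w)} depending only on w and h, no U_u contains a nonzero identity at size k.

The full proof is in Appendix A, and its idea is as follows. As we remove longer prefixes from a basis of U_u, the rank of the resulting system increases fewer than w times. We peel at these positions and cancel between them. When some rows cannot be peeled, we set them aside and divide the rest of u into smaller nodes. Fewer than w rows can be set aside before Lemma 8 applies. This bounds the depth of the subdivision and accounts for the exponent.

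Call a functional on A_d *visible* if it is a linear combination of the maps that send p to an entry of p(S), for S ∈ Rep_k. If a subspace contains no nonzero identity at size k, then every functional on it extends to a visible one.

**Lemma 11.** Divide the positions into q nonempty intervals. If some tensor product of visible functionals on these intervals is nonzero on p, then p is not an identity at size qk.

*Proof.* Take independent generic S¹, …, S^q ∈ Rep_k. Let E be block upper bidiagonal, with identity blocks on the diagonal and generic blocks E₁, …, E_{q−1} above it. Put X_b = diag(S¹_b, …, S^q_b)E.

For a word λ, the (1, q) block of λ(X)E⁻¹ is

Σ λ₁(S¹) E₁ λ₂(S²) ⋯ E_{q−1} λ_q(S^q),

summed over the factorizations of λ into q nonempty words. The degrees in S¹, …, S^q select the given intervals. The coefficients in the E_j then give every product of entries of the λ_j(S^j). So if p(X) vanished identically, every tensor product of visible functionals would vanish on p. ∎

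*Proof of Theorem 3.* Take k from Proposition 10. We contract p in at most c steps, keeping it nonzero. Each step applies a functional to all remaining positions of one interval. Let Ω be the set of remaining positions, and let g = Σ g_i be the current tensor.

Choose a nonzero summand, say g₁. For a node u of the vtree of p₁, let J_u be the set of its leaves in Ω. If J_u is nonempty, call u *good* when supp_{J_u}(g) ⊆ supp_{J_u}(g₁), and *bad* otherwise.

An interval is a union of at most 2h nodes. Contracting outside a set only shrinks the support on that set. So by (1), the support of g₁ on a union of r intervals in Ω lies in a tensor product of at most 2rh spaces U_v of p₁.

If the root is good, then g is a multiple of g₁. It lies in such a tensor product, so some product of visible functionals is nonzero on it, and we finish.

Otherwise take a lowest bad node u. If u is a leaf, put W = A₁. If u is internal, both of its children are good. Their remaining positions form at most c + 1 intervals. By (1), the supports of g and g₁ on J_u then lie in one tensor product W of at most 2(c + 1)h spaces U_v.

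Choose a functional on W that vanishes on supp_{J_u}(g₁) but not on supp_{J_u}(g). Extend it to a linear combination of products of visible functionals, and contract with it. This removes g₁ and leaves g nonzero. If no position remains, we finish.

Altogether we have divided the positions into at most 2c(c + 1)h intervals. A linear combination of products of visible functionals on them is nonzero on p. So one such product is nonzero, and Lemma 11 applies. ∎

## 8 Queries across Vtrees

**Corollary 12.** Let two shift circuits of total size s over the same sequence of variables be given, together with a bound w. Their equivalence can be tested with one-sided error at most 1/3:

(a) in time poly(s, w), if both functions have ordered width at most w;

(b) in time (sw)^{O(w)}, if both are VS-SDDs whose functions have width at most w on their respective vtrees.

The bound in (b) also holds for testing an integer linear relation among any number of such VS-SDDs, where s includes the length of the coefficients.

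*Proof.* Let p be the difference, or the given combination, of the model polynomials. We have log D ≤ s, and the vtrees in (b) have height at most s. In (a), p has ordered width at most 2w. Choose K by Theorem 2 or Theorem 3. Evaluate p on random K × K matrices modulo a random prime, and accept if the result is zero.

If p = 0, we always accept. Otherwise some entry of p(X) is a nonzero integer polynomial of degree D, with coefficients at most 2^{O(s)}(2K)^D in absolute value. A fixed nonzero coefficient has O(s + D log K) prime divisors. So a random prime of O(s + log K) bits avoids it and exceeds 6D, except with probability 1/6. Random evaluation then gives zero with probability at most 1/6, by the Schwartz–Zippel lemma. ∎

For example, a transition system with b state bits has ordered width at most 2^{O(b)} when its variables are ordered by time, whatever the horizon. So (a) compares any two shift circuits for such systems in time polynomial in their size and in 2^b. The last part of the corollary can verify that one VS-SDD is the disjoint union of others, all on different vtrees.

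Entailment behaves differently. The following reduction uses the known encoding of subset sum by compressed words [16].

**Proposition 13.** Entailment between shift circuits is coNP-hard, even if both functions have ordered width one and width one on every vtree.

*Proof.* Take positive integers a₁, …, a_n with sum σ, and a target t with 0 ≤ t ≤ σ. Define

u₀ = 1, u_i = u_{i−1} 0^{σ + a_i − (a₁ + ⋯ + a_{i−1})} u_{i−1}, v = (0^t 1 0^{σ−t})^{2^n}.

Both u_n and v have length (σ + 1)2^n and grammars of polynomial size. Number positions from zero. By induction, the ones of u_n are at the positions (σ + 1)Σ z_i2^{i−1} + Σ z_ia_i for z ∈ {0, 1}^n. So the two words have a one in a common position exactly when some subset sums to t.

Let f have the single model u_n, and let g require *false* wherever v has a one. Both are conjunctions of literals, and the grammars give shift circuits for them. Now f entails g exactly when no subset sums to t. ∎

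## 9 Conclusion

One shift-invariant fingerprint decides equivalence of small-width functions in a common variable order, whatever vtrees were used to compile them. Its dimension is polynomial in the ordered width and the logarithm of the number of variables. For bounded width on a vtree, it is polynomial in the height.

Our exponents are far from practical. We have not shown that the dependence on w in Theorem 3 can be made polynomial, nor that polynomial dimension suffices for all shift circuits.

## A Appendix: Detailed Proof of Proposition 10

We may assume that the polynomial is nonzero. For each node u, fix a row **a** whose entries form a basis of U_u, and write |u| for its degree. By (1), U_u ⊆ U_{u′}U_{u″} for the children u′ and u″ of u.

**Jumps.** Let ρ_j be the rank of {∂_λ**a** : |λ| = j}. This sequence is nondecreasing. It starts at 1 and ends at dim U_u, since the derivatives of order |u| span all constant rows. Call j a *jump* if ρ_j < ρ_{j+1}. There are fewer than w jumps.

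For j = 0, and for each j that immediately follows a jump, choose a set Λ_j of ρ_j words of length j whose derivatives of **a** have rank ρ_j. Let M_{u,j} be a full square submatrix of these derivatives, of order ρ_j.

For each jump j, also choose a set Γ_j of at most 2w words of length j. We require that its derivatives have rank ρ_j and that its one-letter extensions include Λ_{j+1}.

We will define a number N = (2wh)^{O(w)} with N ≥ w. Put τ = w(N + 1) and I = (h + 1)τ.

**Claim.** If u has height ℓ, then no M_{u,j} is degenerate at stage I − (ℓ + 1)τ.

Any nonzero element of U_u can serve as a basis element and as M_{u,0}. Since D ≤ 2^h, the claim and (2) prove the proposition.

We prove the claim by induction on ℓ. Leaves are covered by Lemma 9. Fix an internal node and one of its matrices M, with m ≤ w columns.

**Factoring a derivative.** Let u be any node and let j ≥ 1. There are proper descendants u₁, …, u_e of u, with e ≤ h and depending only on u and j, such that every word λ of length j satisfies

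∂_λ**a** = B₁⋯B_e. (6)

Here B_i has at most w rows and has entries in U_{u_i}. When e = 0, the derivative is a constant row.

To see this, write **a** = **a**′B, where **a**′ is the basis row of u′ and B has entries in U_{u″}. If j ≤ |u′|, factor ∂_λ**a**′ inductively and append B. Otherwise, removing the first |u′| letters leaves the basis row of u″ times a constant matrix, and we continue in u″. For j = 0 and internal u, the factorization **a**′B serves as (6).

**Chains.** A *chain* is a sequence R₀, u₁, R₁, …, u_e, R_e with the following properties:

- each u_i is a node;
- each R_i is a vector space of rows with m columns and one degree;
- R_e = ℂ^m, and R_{i−1} ⊆ U_{u_i}R_i for every i.

Applying (6) to the rows of M gives an *initial chain* with M ⊆ R₀. It has at most h + 1 nodes, and its spaces have dimension at most w².

Consider a node u_i of a chain, with basis row **a**. Each row of R_{i−1} is uniquely **a**B, where the rows of B lie in R_i. Let ℬ be the space of these matrices B. For a jump j of u_i, define

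E = span{(∂_λ**a**)B : λ ∈ Γ_j, B ∈ ℬ}, E′ = ∂₀E + ∂₁E.

Apply (6) to the one-letter extensions of Γ_j. This gives a *child chain* whose first space contains E′ and which ends with R_i, u_{i+1}, …, R_e. Its new spaces are spanned by the rows of the trailing products in (6), multiplied by the members of ℬ.

A child has at most h more nodes than its parent. Its largest space is larger by a factor of at most 4w². A chain with e nodes has at most ew children.

We *track* the spaces R_i and E of all chains within w generations of the initial chain. The sum of their dimensions is at most some N = (2wh)^{O(w)}. All nodes in these chains have height less than ℓ.

**Enlarging a degenerate system.** Suppose that M is degenerate at stage I − (ℓ + 1)τ. We maintain a degenerate system P ⊇ M, closed under linear combinations within each degree. Its *potential* is the sum of dim(P ∩ R) over all tracked spaces R.

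We show that the potential can always be increased within w stages. Doing this N + 1 times does not pass stage I − ℓτ, up to which the induction hypothesis holds. It therefore gives a contradiction.

We walk along the initial chain and collect a set H ⊆ P, which starts empty. On reaching a space R_{i−1}, we maintain

M ⊆ cl(H ∪ (P ∩ R_{i−1})). (7)

At the next node u_i, consider all B ∈ ℬ with **a**B ∈ P, and visit the jumps in increasing order.

At the start j₀ of a range on which ρ_j is constant, we know that (∂_λ**a**)B ∈ P for λ ∈ Λ_{j₀}. This holds initially, with j₀ = 0. By Lemma 7 and the induction hypothesis for M_{u_i,j₀}, we may add (∂_λ**a**)B for any one such B and any λ whose length lies in this range. If such a row belongs to a tracked space and is missing from P, we add it, and the potential increases. So assume that no such row is missing.

If the range ends at |u_i|, then all rows of every such B lie in P ∩ R_i. Hence (7) holds at R_i, and the walk continues there.

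Otherwise the range ends at a jump j, with its space E. The rows (∂_λ**a**)B for λ ∈ Γ_j lie in P ∩ E, and **a**B lies in their closure. Let

E₀ = {e ∈ P ∩ E : ∂₀e, ∂₁e ∈ P}.

- If E₀ = P ∩ E, then the rows for Λ_{j+1} lie in P, and we proceed to the next range.
- Otherwise, add to H a basis of a complement of E₀ in P ∩ E, and move to the child chain. Since E₀ ⊆ cl(P ∩ E′), condition (7) holds at its first space.

We stop when |H| ≥ m, so at most w generations are needed. If the walk reaches the end of a chain first, we add a basis of P ∩ ℂ^m to H. Then (7) and the fullness of M again give |H| ≥ m.

Rows added to H on different occasions have different degrees. So H is linearly independent. Apply Lemma 8 to m of its rows. The resulting row e is nonzero and has one positive degree, so it lies in one of the chosen complements of a space E₀. Hence one of its derivatives is outside P. That derivative lies in the first space of a tracked child chain. Adding the derivatives of e therefore increases the potential within w stages, as required. ∎
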